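# Fixed Marginals, Griffiths' Inequality, and Information Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In the information geometry of belief propagation, the distributions with prescribed one-variable marginals form a manifold $M^*$, on which the couplings of the edges are coordinates. The Bethe free energy treats these coordinates as orthogonal. We ask whether the true angles are at most $\pi/2$ for attractive couplings, that is, whether strengthening one edge at fixed marginals never lowers the correlation on another. For unbiased marginals this is Griffiths' second inequality. We prove that it holds for all marginals if and only if the graph has no $K_4$ minor. On every other graph, angles arbitrarily close to $\pi$ occur. When edges are replaced by arbitrary supermodular interactions, the inequality holds if and only if every cycle of the graph is a triangle. For forests we also prove an integrated form, which contains Ruozzi's bound for the Bethe free energy as a special case.

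## 1 Introduction

Belief propagation (BP) approximates the marginals of a graphical model by treating one interaction at a time. Ikeda et al. (2004) described its equilibrium with two submanifolds. One of them, $M^*$, consists of the distributions whose one-variable marginals equal the beliefs. They used the curvature of $M^*$ to explain the error in the marginals. The present paper studies its Fisher metric.

Along $M^*$ the couplings vary freely, while the external fields adjust to keep the marginals fixed. The couplings are orthogonal to the marginals (Amari (2001)), but in general not to one another. Their inner products are the mixed second derivatives of the error of the Bethe free energy. One expects attractive interactions to reinforce each other, so that these inner products are nonnegative. We determine the graphs for which this is true.

For unbiased marginals, it is true on every graph by Griffiths' second inequality (Griffiths (1967); Kelly & Sherman (1968)). General marginals require fields of both signs. Some correlation inequalities allow such fields (Fortuin et al. (1971); Ding et al. (2023)), but they do not hold the marginals fixed. The free energy at fixed marginals has been studied through expansions in weak couplings (Plefka (1982); Georges & Yedidia (1991)), which do not decide signs at strong coupling. For attractive models, the Bethe approximation underestimates the partition function. This was conjectured by Sudderth et al. (2008), proved by Ruozzi (2012), and reproved by clamping in Weller & Jebara (2014). Watanabe (2026) fixes the marginals, as we do, and splits the error into nonnegative contributions of successively deleted edges. These results give the sign of the error and of its increments, whereas our question concerns its mixed second derivatives.

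We show that the angles between edges never exceed $\pi/2$ exactly on graphs without a $K_4$ minor, that is, graphs whose blocks are series-parallel. Elsewhere the inequality fails as badly as possible, even for marginals arbitrarily close to the unbiased ones. The same class of graphs appears in Duffin (1965), as the electrical networks in which the directions of currents do not depend on the resistances.

We then replace the two edges by two supermodular functions. The resulting inequality says that their covariance stays nonnegative after their linear regressions are removed. Inequalities of this type are known for convex functions of Gaussian variables (Hu (1997)), and related ones for product measures (Bonnefont et al. (2023)). We find all graphs on which the inequality holds for dependent attractive binary variables. To our knowledge, neither classification has been considered before.

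Section 2 states the problem and collects the tools. Section 3 treats angles between edges, and section 4 treats general attractive interactions. The inequality for the free energy is proved in section 5, and section 6 lists what remains open.

## 2 Problem and Geometrical Setting

### 2.1 The Metric of $M^*$

Let $G=(V,\mathcal L)$ be a finite simple graph and let $x\in\{0,1\}^V$. For a pair $e=\{i,j\}$, write $x_e=x_ix_j$. A model on $G$ is a distribution

$$p(x;\theta,v)=\exp\Big[\theta\cdot x+\sum_{e\in\mathcal L}v_ex_e-\psi(\theta,v)\Big].$$

It is *attractive* when every $v_e\ge0$. No condition is imposed on $\theta$.

For $\eta\in(0,1)^V$ and a real function $c(x)$, define

$$\Phi_\eta(c)=\min_\theta\Big\{\ln\sum_x\exp[c(x)+\theta\cdot x]-\theta\cdot\eta\Big\}. \tag{2.1}$$

The minimizer is the unique $\theta$ for which the distribution proportional to $\exp[c+\theta\cdot x]$ has mean $\eta$. Hence $v$ is a coordinate system of

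$$M^*(\eta)=\{p(x;\theta,v)\mid E_p[x]=\eta\}.$$

For any distribution $p$ and function $a$, let $Ra$ be $a$ minus its orthogonal projection in $L^2(p)$ onto the affine functions of $x$. We call $Ra$ the *residual* and put

$$\langle a,b\rangle=E_p[Ra\,Rb]=E_p[(Ra)\,b].$$

When $p$ is positive, this equals $\mathrm{Cov}(a,b)-\mathrm{Cov}(a,x)\,\mathrm{Cov}(x)^{-1}\,\mathrm{Cov}(x,b)$.

Along $M^*(\eta)$, the tangent vector $\partial\ln p/\partial v_e$ differs from $x_e$ by an affine function. It is orthogonal to all affine functions, because their expectations are constant. It is therefore $Rx_e$, and the Fisher metric of $M^*(\eta)$ is

$$g_{ef}=\langle x_e,x_f\rangle=\frac{\partial E_p[x_f]}{\partial v_e}=\frac{\partial^2}{\partial v_e\partial v_f}\Phi_\eta\Big(\sum_{d\in\mathcal L}v_dx_d\Big). \tag{2.2}$$

The *angle* between $e$ and $f$ has cosine $g_{ef}/\sqrt{g_{ee}g_{ff}}$. We also write $g_{ef}=\langle x_e,x_f\rangle$ for pairs that are not edges.

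Passing to spins $\sigma_i=2x_i-1$ does not change the angles. If every $\eta_i=1/2$, the model is invariant under $\sigma\mapsto-\sigma$, and $16g_{ef}=\mathrm{Cov}(\sigma_i\sigma_j,\sigma_k\sigma_l)$ for $e=\{i,j\}$ and $f=\{k,l\}$. In this case $g_{ef}\ge0$ is Griffiths' second inequality.

### 2.2 Relation to the Bethe Free Energy

For $q(x)\propto\exp[h\cdot x+\sum_rc_r(x)]$, the logarithm of the partition function is

$$\psi_q=\max_\eta\Big\{h\cdot\eta+\Phi_\eta\Big(\sum_rc_r\Big)\Big\}.$$

The $m$–constraint Bethe free energy, equation 4.3 of Ikeda et al. (2004), can be written as

$$-\mathcal F_{\beta m}=h\cdot\eta+\Phi_\eta(0)+\sum_r[\Phi_\eta(c_r)-\Phi_\eta(0)]. \tag{2.3}$$

Its error for a set $A$ of edges is thus

$$\mathcal E_\eta(A)=\Phi_\eta\Big(\sum_{e\in A}v_ex_e\Big)-\Phi_\eta(0)-\sum_{e\in A}[\Phi_\eta(v_ex_e)-\Phi_\eta(0)].$$

By equation 2.2, $\partial^2\mathcal E_\eta(\mathcal L)/\partial v_e\partial v_f=g_{ef}$ for $e\ne f$.

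### 2.3 Preliminaries

Throughout, "increasing" means nondecreasing in each coordinate. A function $a$ is *supermodular* if $a(x\vee x')+a(x\wedge x')\ge a(x)+a(x')$. Equivalently, each difference $a|_{x_i=1}-a|_{x_i=0}$ is increasing in the other variables. A positive function is *log-supermodular* if its logarithm is supermodular.

Attractive models are log-supermodular. The property is preserved by products, by fixing variables, and by complementing all variables at once. We use two standard theorems.

**Marginalization** (Ahlswede & Daykin (1978); Karlin & Rinott (1980)): Summing a log-supermodular function over some of its variables gives a log-supermodular function.

**FKG inequality** (Fortuin et al. (1971)): Under a log-supermodular distribution, increasing functions have nonnegative covariance. In particular, $E[F\mid x_i=1]\ge E[F\mid x_i=0]$ for increasing $F$.

A *separation* of $G$ is a pair $(V_1,V_2)$ with union $V$ and with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Its *order* is $|V_1\cap V_2|$, and it is *proper* if neither set is $V$. The two sides are conditionally independent given $x_{V_1\cap V_2}$.

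A *$K_4$ minor* consists of four disjoint connected vertex sets $B_1,\dots,B_4$ and six edges, one joining each two of the sets. It *contains* these six edges. Two of them are *opposite* if together they meet all four sets.

## 3 Angles Between Edges

### 3.1 Main Result

**Theorem 1.** *Let $e$ and $f$ be distinct edges of a graph $G$.*

1) *If no $K_4$ minor contains both, then $g_{ef}\ge0$ for every attractive model on $G$.*

2) *If they are opposite in some $K_4$ minor, there is a sequence of attractive models on $G$ along which their angle tends to $\pi$ and every $\eta_i$ tends to $1/2$.*

Every $K_4$ minor has a pair of opposite edges. Together with equation 2.2, this gives a complete answer in terms of graphs.

**Corollary 1.** *The following are equivalent.*

1) *$G$ has no $K_4$ minor.*

2) *For every $\eta$, the correlation on each edge is increasing in $v\ge0$ along $M^*(\eta)$.*

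3) *For every $\eta$, the Bethe error $\mathcal E_\eta(\mathcal L)$ is a supermodular function of $v\ge0$.*

For part 1 of the theorem, we cut the graph along small separations until $e$ and $f$ meet at a vertex of degree two. The rest of the graph cannot simply be summed out, since its marginals are also held fixed. Lemma 2 below bounds the effect of these constraints.

### 3.2 Small Separations

For a separation $(V_1,V_2)$, a superscript $k\in\{1,2\}$ refers to the marginal distribution on $V_k$.

**Lemma 1.** *Let $p$ be an attractive model on $G$.*

1) *If the order is at most one, the marginal on $V_k$ is an attractive model on $G[V_k]$. For a function $a$ of $x_{V_1}$, we have $Ra=R^{(1)}a$, and this residual is orthogonal to every function of $x_{V_2}$.*

2) *If $V_1\cap V_2=d=\{i,j\}$, the marginal on $V_k$ is an attractive model on $G[V_k]+d$. For pairs $e\subseteq V_1$ and $f\subseteq V_2$,*

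$$g_{ef}=g_{dd}\,\frac{g^{(1)}_{ed}}{g^{(1)}_{dd}}\,\frac{g^{(2)}_{df}}{g^{(2)}_{dd}}. \tag{3.1}$$

*Proof.* Summing out one side produces a log-supermodular function of $x_{V_1\cap V_2}$, which proves the statements about marginals.

In part 1, every function of $x_{V_1\cap V_2}$ is affine, so $R^{(1)}a$ has conditional mean zero given $x_{V_1\cap V_2}$. By conditional independence, it has conditional mean zero given $x_{V_2}$. It is thus orthogonal to all affine functions of $x$ and equals $Ra$.

In part 2, $Rx_e$ is a function of $x_{V_1}$ plus an affine function of $x_{V_2}$. Hence $E[Rx_e\mid x_{V_2}]$ is $\gamma x_d$ plus an affine function, for some number $\gamma$. It is orthogonal to the affine functions of $x_{V_2}$, so it equals $\gamma R^{(2)}x_d$. Multiplying by $x_f$ and by $x_d$ and taking expectations, we obtain $g_{ef}=\gamma g^{(2)}_{df}$ and $g_{ed}=\gamma g^{(2)}_{dd}$. Thus

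$$g_{ef}=g_{ed}\,g^{(2)}_{df}/g^{(2)}_{dd}.$$

The same identity with the sides exchanged gives $g_{de}=g_{dd}\,g^{(1)}_{de}/g^{(1)}_{dd}$. All diagonal entries are positive, since $x_d$ is not affine. □

### 3.3 A Vertex of Degree Two

In this subsection $y=(y_1,y_2)\in\{0,1\}^2$, $\bar y=(1-y_1,1-y_2)$, and $\Delta\varphi=\varphi_{11}-\varphi_{10}-\varphi_{01}+\varphi_{00}$.

**Lemma 2.** *Let $w(y,z)$ be log-supermodular, where $z\in\{0,1\}^N$, and let $(p_y)$ be a positive probability vector. Put*

$$Z_y=\sum_zw(y,z),\qquad \kappa=\frac{Z_{11}Z_{00}}{Z_{10}Z_{01}},\qquad S_+=\frac1{p_{11}}+\frac1{p_{00}},\qquad S_-=\frac1{p_{10}}+\frac1{p_{01}}.$$

*Then $\kappa\ge1$. Under the distribution $p_yw(y,z)/Z_y$, the number $t=\langle y_1y_2,y_1y_2\rangle$ satisfies*

$$t\,(\kappa S_++S_-)\ge1. \tag{3.2}$$

*Proof.* Marginalization gives $\kappa\ge1$. We take two copies of the system and fix their sum, a device familiar from Lebowitz (1974). For $s\in\{0,1,2\}^N$, let

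$$m_s(y)=\sum_{z+z'=s}w(y,z)\,w(\bar y,z').$$

The free variables in the summand are $y$ and the $z_l$ with $s_l=1$. The second factor has all of them complemented, so the summand is log-supermodular, and so is $m_s$. Since $m_s(y)=m_s(\bar y)$, it follows that $m_s(10)\le m_s(11)$.

Let $P_+$ be the law of $z+z'$ when $z$ and $z'$ are drawn independently given $y=11$ and $y=00$. Define $P_-$ in the same way from $10$ and $01$. Then

$$P_-(s)=\frac{m_s(10)}{Z_{10}Z_{01}}\le\kappa\,\frac{m_s(11)}{Z_{11}Z_{00}}=\kappa P_+(s).$$

Under $P_+$, the density $P_-/P_+$ has mean one and therefore variance at most $\kappa-1$.

Write the residual of $y_1y_2$ as $r=y_1y_2-\ell_0(y)-\ell(z)$, with $\ell_0$ affine and $\ell$ linear. Let $\mu_y$ and $\tau_y$ be its conditional mean and standard deviation given $y$. We have

$$1=\Delta\mu+E_{P_+}[\ell]-E_{P_-}[\ell],\qquad \mathrm{Var}_{P_+}(\ell)=\tau_{11}^2+\tau_{00}^2.$$

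The difference of the two expectations is $-\mathrm{Cov}_{P_+}(P_-/P_+,\ell)$. Two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}1&\le\sum_y|\mu_y|+\sqrt{\kappa-1}\,(\tau_{11}+\tau_{00})\\&\le\Big[\sum_yp_y\mu_y^2+p_{11}\tau_{11}^2+p_{00}\tau_{00}^2\Big]^{1/2}\big[S_++S_-+(\kappa-1)S_+\big]^{1/2}.\end{aligned}$$

The first bracket is at most $E[r^2]=t$. □

**Lemma 3.** *If $e=\{k,i\}$ and $f=\{k,j\}$ are the only edges at $k$, then $g_{ef}\ge0$ for every attractive model, whatever the rest of the graph is.*

*Proof.* Let $y=(x_i,x_j)$, and let $z$ collect the variables other than $x_i,x_j,x_k$. Write

$$p(x)=w(y,z)\,u_y^{x_k},\qquad u_y=\exp(\theta_k+v_ey_1+v_fy_2).$$

The function $w$ is log-supermodular. With $Z_y$ as in lemma 2, put

$$D_y=1+u_y,\qquad \pi_y=\frac{u_y}{D_y},\qquad p_y=Z_yD_y,\qquad \rho_y=p_y\pi_y(1-\pi_y)=\frac{Z_yu_y}{D_y}.$$

The marginal of $(y,z)$ is the distribution in lemma 2, and $\pi_y=E[x_k\mid y,z]$ is increasing in $y$.

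We compute residuals in two stages, first removing only the affine functions of $(y,z)$. For a function $\varphi(y)$, we have $x_k\varphi=(x_k-\pi)\varphi+\pi\varphi$. The first term is orthogonal to every function of $(y,z)$. The second is $\Delta(\pi\varphi)\,y_1y_2$ plus an affine function. The first-stage residuals of $x_k\varphi$ and $x_k\varphi'$ therefore have inner product

$$Q(\varphi,\varphi')=\sum_y\rho_y\varphi_y\varphi'_y+t\,\Delta(\pi\varphi)\,\Delta(\pi\varphi').$$

The second stage removes $x_k$, which corresponds to $\varphi=1$. Thus

$$Q(1,1)\,g_{ef}=Q(1,1)Q(y_1,y_2)-Q(y_1,1)Q(1,y_2).$$

Substitute $\Delta(\pi y_1)=\pi_{11}-\pi_{10}$ and $\Delta(\pi y_2)=\pi_{11}-\pi_{01}$. The terms in $t^2$ cancel, leaving

$$Q(1,1)\,g_{ef}=\rho_{11}\rho_{00}-\rho_{10}\rho_{01}+t\sum_y\rho_y\,|\pi_{\bar y}-\pi_{y'}|\,|\pi_{\bar y}-\pi_{y''}|, \tag{3.3}$$

where $y'$ and $y''$ are the two corners other than $y$ and $\bar y$.

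Let $\omega=u_{11}u_{00}=u_{10}u_{01}$, $D_+=D_{11}D_{00}$, $D_-=D_{10}D_{01}$, and

$$\delta=D_+-D_-=u_{00}(\exp v_e-1)(\exp v_f-1)\ge0.$$

For each $y$, we have $|u_{\bar y}-u_{y'}|\,|u_{\bar y}-u_{y''}|=u_{\bar y}\delta$. Also $\pi_{\bar y}-\pi_{y'}=(u_{\bar y}-u_{y'})/(D_{\bar y}D_{y'})$. The term of $y$ in the sum in equation 3.3 is consequently

$$\frac{Z_yu_y}{D_y}\cdot\frac{u_{\bar y}\delta}{D_{\bar y}^2D_{y'}D_{y''}}=\frac{\omega\delta}{D_+D_-}\cdot\frac{Z_yZ_{\bar y}}{p_{\bar y}}.$$

Moreover, $\rho_{11}\rho_{00}=\omega Z_{11}Z_{00}/D_+$ and $\rho_{10}\rho_{01}=\omega Z_{10}Z_{01}/D_-$. Equation 3.3 becomes

$$Q(1,1)\,g_{ef}=\frac{\omega Z_{10}Z_{01}}{D_+D_-}\Big[\kappa D_--D_++\delta\,t\,(\kappa S_++S_-)\Big].$$

By equation 3.2, the bracket is at least $\kappa D_--D_++\delta=(\kappa-1)D_-\ge0$. □

### 3.4 Proof of the First Part

We need a standard fact about graphs, whose short proof we include.

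**Lemma 4.** *In a 3-connected graph, any two edges $e\ne f$ are contained in a $K_4$ minor.*

*Proof.* Let $e=\{k,i\}$ with $k\notin f$. The graph without $k$ is 2-connected, so it has a cycle $C$ through $f$ and $i$. By Menger's theorem, there are three paths from $k$ to $C$ that share only $k$ and meet $C$ only at their ends. Replace the path ending at $i$, or any one path if none ends there, by $e$. Let $B_1$ consist of $k$ and the inner vertices of the paths. Cut $C$ at three edges, one of them $f$, into arcs $B_2,B_3,B_4$ that each contain one end. □

*Proof of theorem 1, part 1.* We use induction on $|V|$ and distinguish three cases.

*Case 1: $G$ is not 2-connected.* Take a proper separation of order at most one with $e\subseteq V_1$. By lemma 1, $g_{ef}=0$ if $f\subseteq V_2$. Otherwise $g_{ef}=g^{(1)}_{ef}$, which is nonnegative by induction.

*Case 2: $G$ is 2-connected and has a proper separation with $V_1\cap V_2=d=\{i,j\}$, $e\subseteq V_1$, and $f\subseteq V_2$.* By equation 3.1 and symmetry, it suffices to show $g^{(2)}_{df}\ge0$. This is clear if $f=d$, so assume $f\ne d$.

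There is a path from $i$ to $j$ in $G[V_1]$ that uses $e$. If $e=d$, it is $e$ itself. Otherwise it is an arc of any cycle through $e$ and a vertex of $V_2\setminus V_1$. Contracting the other edges of this path exhibits $G[V_2]+d$ as a minor of $G$, with $e$ in the role of $d$. Hence no $K_4$ minor of $G[V_2]+d$ contains both $d$ and $f$, and induction applies.

*Case 3: $G$ is 2-connected and has no such separation.* Let $U\supseteq e\cup f$ be a minimal vertex set such that each component of $G-U$ has at most two neighbors in $U$. Form $G_U$ from $G[U]$ by joining the two neighbors of each component. Each added edge is realized by a path through its own component, so $G_U$ has no $K_4$ minor containing both $e$ and $f$.

Suppose that $G_U$ has a proper separation $(U_1,U_2)$ of order two. Assign each component of $G-U$ to a side containing its neighbors. This gives a proper separation of $G$ of order two. By the assumption of this case, $e$ and $f$ lie on the same side, say in $U_1$. Then $U_1$ has the defining property of $U$, contrary to minimality.

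If $|U|\ge4$, it follows that $G_U$ is 3-connected, which contradicts lemma 4. Hence $|U|=3$, and we can write $e=\{k,i\}$ and $f=\{k,j\}$. If a component $K$ of $G-U$ were adjacent to $k$, its neighbors would lie in $e$ or in $f$, say in $e$. Then $(K\cup e,V\setminus K)$ would be a separation as in case 2. Thus $k$ has degree two, and lemma 3 applies. □

### 3.5 Obtuse Angles

The obstruction is a distribution of $X=(X_1,X_2,X_3,X_4)$ on seven states.

| $X$ | 0000 | 1000 | 0100 | 1100 | 1110 | 1101 | 1111 |
|---|---|---|---|---|---|---|---|
| weight | $1$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon$ | $\varepsilon$ | $1$ |

Here $X_3$ and $X_4$ vanish unless $X_1X_2=1$, and they are independent given that event. Therefore

$$E[X_1X_2]\;E[X_3X_4]=E[X_3]\,E[X_4].$$

This identity survives any change of the fields and of the coupling between $X_1$ and $X_2$. At fixed marginals, raising the first correlation must lower the second.

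*Proof of theorem 1, part 2.* Let $e$ join $B_1$ to $B_2$, and let $f$ join $B_3$ to $B_4$. Choose $b_k\in B_k$. Define $W(x)$ as the sum of two kinds of terms:

- $(x_i-x_j)^2$ for each edge $\{i,j\}$ inside one of the sets $B_k$;
- $x_i(1-x_j)$ for each of the other four edges of the minor, where $i\in B_3\cup B_4$ and $j\in B_1\cup B_2$.

For $J,\varepsilon>0$, the model

$$p_J(x)\propto\varepsilon^{\,x_{b_1}+x_{b_2}-x_{b_3}-x_{b_4}}\exp[-JW(x)]$$

is attractive and has $v_e=v_f=0$. As $J\to\infty$, it tends to a distribution $p_\infty$ in which $x$ takes a constant value $X_k$ on $B_k$ and $X$ follows the table. Variables outside the four sets are independent fair bits and do not affect the residuals.

The inner products converge although the support shrinks. Indeed, $\langle a,a\rangle_p=\min_\ell E_p[(a-\ell)^2]$, with $\ell$ affine, is upper semicontinuous in $p$. Also,

$$\langle a,a\rangle_{p_J}\ge\Big(\min_{x:\,p_\infty(x)>0}\frac{p_J(x)}{p_\infty(x)}\Big)\langle a,a\rangle_{p_\infty},$$

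and the factor in parentheses tends to one. Polarization gives the convergence of all inner products.

Let $P$ be the normalized table. On its seven states the affine functions have dimension five. Their orthogonal complement is spanned by

$$\varphi_1=\frac{1_{0000}-1_{1000}-1_{0100}+1_{1100}}{P},\qquad\varphi_2=\frac{1_{1100}-1_{1110}-1_{1101}+1_{1111}}{P}.$$

We have $E[\varphi_1X_1X_2]=E[\varphi_2X_3X_4]=1$ and $E[\varphi_1X_3X_4]=E[\varphi_2X_1X_2]=0$. The residuals of $X_1X_2$ and $X_3X_4$ thus form the basis dual to $(\varphi_1,\varphi_2)$, and the two Gram matrices are inverse to each other. The cosine of the limiting angle is

$$-\frac{E[\varphi_1\varphi_2]}{\sqrt{E[\varphi_1^2]E[\varphi_2^2]}}=-\frac{\varepsilon^{-2}}{1+2\varepsilon^{-1}+\varepsilon^{-2}}=-\frac1{(1+\varepsilon)^2}.$$

As $\varepsilon\to0$, this tends to $-1$ and all marginals tend to $1/2$. A diagonal sequence in $(\varepsilon,J)$ completes the proof. □

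## 4 Angles Between General Attractive Interactions

### 4.1 Main Result

The framework of Ikeda et al. (2004) allows interactions of any order. Adding a function $a$ to the exponent at fixed marginals moves the distribution in the direction $Ra$. We now allow $a$ to be any supermodular function, unrelated to the graph.

**Theorem 2.** *The following are equivalent.*

1) *Every cycle of $G$ is a triangle.*

2) *For every attractive model on $G$ and all supermodular functions $a,b$ on $\{0,1\}^V$,*

$$\mathrm{Cov}(a,b)\ \ge\ \mathrm{Cov}(a,x)\,\mathrm{Cov}(x)^{-1}\,\mathrm{Cov}(x,b).$$

This is the FKG inequality one order higher. Supermodular functions replace increasing functions, and affine functions replace constants.

### 4.2 Three Variables

**Lemma 5.** *For a log-supermodular distribution of at most three binary variables, $\langle a,b\rangle\ge0$ for all supermodular $a,b$.*

*Proof.* With at most two variables, $a$ and $b$ are affine up to nonnegative multiples of $x_1x_2$, and the claim is clear.

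With three variables, write $a\equiv\sum_ea_ex_e+a_*x_1x_2x_3$ modulo affine functions. Supermodularity means $a_e\ge0$ and $a_e+a_*\ge0$ for all three pairs. Since $1_{000}\equiv\sum_ex_e-x_1x_2x_3$, the function $a$ is equivalent to a nonnegative combination of the three $x_e$, $1_{111}$, and $1_{000}$. It suffices to treat pairs of distinct generators.

Let $r=R(x_1x_2)$ and $z=(x_2,x_3)^T$. Put $A_s=P(x_1=s)\,\mathrm{Cov}(z\mid x_1=s)$. Given $x_1=s$, the function $r$ is affine in $z$ with mean zero. Its slopes $\beta_s$ satisfy $\beta_1-\beta_0=(1,0)^T$. From $E[rz]=0$ we get $A_1\beta_1=-A_0\beta_0$. This common vector is $\xi=E[r\,x_1z]$, and

$$(A_0^{-1}+A_1^{-1})\,\xi=(1,0)^T.$$

By the FKG inequality, the off-diagonal entry of each $A_s$ is nonnegative. The matrix on the left is thus positive definite with a nonpositive off-diagonal entry, and its inverse has nonnegative entries. Hence $\xi\ge0$. In particular, $\langle x_1x_2,x_1x_3\rangle\ge0$.

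Next, $\langle x_1x_2,1_{111}\rangle=\xi\cdot\gamma$, where $\gamma$ is the vector of slopes in the regression of $x_2x_3$ on $z$ given $x_1=1$. The residual of this regression, multiplied by the conditional probabilities, is a positive multiple of $(-1)^{x_2+x_3}$. Since $x_2x_3$ vanishes at $00$, $10$, and $01$, both slopes are positive. Thus $\langle x_1x_2,1_{111}\rangle\ge0$. Permuting the variables covers the other pairs, and complementing all of them gives $\langle x_e,1_{000}\rangle\ge0$.

Finally, write $R1_{111}=1_{111}-\ell$, so that $\langle1_{111},1_{000}\rangle=-p(000)\ell(000)$. Since $x_1x_2\equiv(1-x_1)(1-x_2)$, the preceding step gives

$$-p(000)\ell(000)-p(001)\ell(001)\ge0,$$

and likewise for $010$ and $100$. If $\ell(000)>0$, then $\ell$ is negative at the three unit vectors, and so $\ell(111)<0$. This contradicts $p(111)\ell(111)=E[\ell^2]\ge0$. □

### 4.3 Proof of Theorem 2

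*Proof.* Suppose that $G$ has a cycle of length at least four. Cut it into arcs $B_1,B_3,B_2,B_4$ in this cyclic order, and choose $b_k\in B_k$. Apply the construction of subsection 3.5 to $e=\{b_1,b_2\}$ and $f=\{b_3,b_4\}$. Since $v_e=v_f=0$, it produces attractive models on $G$, and some of them have $\langle x_e,x_f\rangle<0$.

Conversely, suppose that every cycle is a triangle. We use induction on $|V|$, starting from lemma 5. A 2-connected graph on at least four vertices has a cycle of length at least four. So for $|V|\ge4$, there is a proper separation $(V_1,V_2)$ whose intersection $C$ has at most one vertex. Define

$$a_k=E[a\mid x_{V_k}]\quad(k=1,2),\qquad\tilde a=a-a_1-a_2+E[a\mid x_C],$$

and similarly for $b$. The function $E[a\mid x_C]$ is affine, and $\tilde a$ has conditional mean zero given either side. By lemma 1,

$$\langle a,b\rangle=\langle a_1,b_1\rangle^{(1)}+\langle a_2,b_2\rangle^{(2)}+E[\tilde a\,\tilde b]. \tag{4.1}$$

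For $i\in V_1\setminus C$, the difference of $a$ in $x_i$ is increasing in all other variables. The law of $x_{V_2\setminus C}$ is stochastically increasing in $x_C$, so the difference of $a_1$ in $x_i$ is also increasing. Every pair in $V_1$ contains such an $i$, and hence $a_1$ is supermodular. The same holds for $a_2,b_1,b_2$. The first two terms of equation 4.1 are nonnegative by induction.

For the last term, condition on $x_C$. Then $y=x_{V_1\setminus C}$ and $z=x_{V_2\setminus C}$ are independent and have log-supermodular laws. For an initial segment $h=(y_1,\dots,y_{k-1})$ and a function $F(y)$, put

$$L_hF=E[F\mid h,y_k=1]-E[F\mid h,y_k=0],\qquad w_h=P(h)\,\mathrm{Var}(y_k\mid h).$$

Revealing $y$ one coordinate at a time gives $\mathrm{Cov}(F,F')=\sum_hw_h(L_hF)(L_hF')$. Apply this to $\tilde a$ and $\tilde b$ for each $z$, and average over $z$. Since $L_h\tilde a=L_ha-E_z[L_ha]$, we obtain

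$$E[\tilde a\,\tilde b\mid x_C]=\sum_hw_h\,\mathrm{Cov}_z(L_ha,L_hb).$$

For $z'\ge z$, the function $a(y,z')-a(y,z)$ is increasing in $y$. The functional $L_h$ is nonnegative on increasing functions, so $L_ha$ is increasing in $z$, and so is $L_hb$. Every covariance in the sum is nonnegative by the FKG inequality. □

## 5 Free Energy Inequality

Theorem 2 gives the sign of a mixed second derivative of $\Phi_\eta$. It cannot be integrated directly, because adding $a$ and $b$ destroys the structure of the graph. For forests, a separate argument gives the integrated form.

**Theorem 3.** *Let $c=\sum_ev_ex_e$, where the sum runs over the edges of a forest and $v_e\ge0$. For all supermodular $a,b$ and all $\eta$,*

$$\Phi_\eta(c+a+b)+\Phi_\eta(c)\ \ge\ \Phi_\eta(c+a)+\Phi_\eta(c+b). \tag{5.1}$$

*Proof.* We first show that, for an attractive model $\nu$ on a forest and log-supermodular functions $F,H$, there is $\lambda\in\mathbb R^V$ with

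$$E_\nu[FH]\ \ge\ E_\nu[Fe^{\lambda\cdot x}]\;E_\nu[He^{-\lambda\cdot x}]. \tag{5.2}$$

We use induction on $|V|$, the empty case being trivial. Choose a vertex $j$ of degree at most one, and let $y$ be the other variables. The marginal $\nu(y)$ is an attractive model on the remaining forest. The probability $\pi(y)=\nu(x_j=1\mid y)$ depends on at most one variable, and $\nu(x_j\mid y)$ is log-supermodular in $(x_j,y)$. For every real $\lambda_j$, marginalization therefore shows that

$$\bar F=E_\nu[Fe^{\lambda_jx_j}\mid y],\qquad\bar H=E_\nu[He^{-\lambda_jx_j}\mid y]$$

are log-supermodular. Writing $F_s,H_s$ for the restrictions to $x_j=s$, we have

$$E_\nu[FH]-E_\nu[\bar F\bar H]=\sum_y\nu(y)\,\pi(1-\pi)F_0H_0\Big(e^{\lambda_j}\frac{F_1}{F_0}-1\Big)\Big(e^{-\lambda_j}\frac{H_1}{H_0}-1\Big).$$

The weight $\nu\,\pi(1-\pi)F_0H_0$ is log-supermodular and does not depend on $\lambda_j$. The last two factors are increasing in $y$. Choose $\lambda_j$ so that the first of them has weighted mean zero. The FKG inequality then shows that the sum is nonnegative. Applying the induction hypothesis to $\bar F$ and $\bar H$ proves equation 5.2.

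Now let $\nu\propto\exp(c+\theta_0\cdot x)$ have mean $\eta$. By equation 2.1, for every function $a$,

$$\Phi_\eta(c+a)-\Phi_\eta(c)=\min_\theta\ln E_\nu\exp[a+\theta\cdot(x-\eta)]. \tag{5.3}$$

Take the minimizer $\theta$ for $a+b$, and apply equation 5.2 to $F=\exp[a+\theta\cdot(x-\eta)]$ and $H=\exp b$. The right side is unchanged when $\lambda\cdot x$ is replaced by $\lambda\cdot(x-\eta)$ in both factors. Bounding each factor from below by equation 5.3 gives equation 5.1. □

For $c=0$, repeated use of equation 5.1 together with equation 2.3 gives $\psi_q\ge-\mathcal F_{\beta m}$ for supermodular interactions. This special case is the theorem of Ruozzi (2012). A nonzero $c$ allows two parts of a model to share interactions.

**Corollary 2.** *Consider an attractive model on any graph. If $A$ and $B$ are sets of edges and $A\cap B$ is a forest, then*

$$\mathcal E_\eta(A\cup B)\ \ge\ \mathcal E_\eta(A)+\mathcal E_\eta(B).$$

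*Proof.* Let $c$, $a$, and $b$ be the sums of $v_ex_e$ over $A\cap B$, $A\setminus B$, and $B\setminus A$. Equation 5.1 gives the claim with $\mathcal E_\eta(A\cap B)$ added on the left. This term vanishes, since on a forest lemma 1 gives $g_{ef}=0$ for $e\ne f$, so that $\Phi_\eta$ is additive in the couplings. □

The forest in theorem 3 cannot be replaced by a graph with a cycle of length at least four. Applying equation 5.1 to $sa$ and $sb$, dividing the difference of its sides by $s^2$, and letting $s\to0$ would give $\langle a,b\rangle\ge0$, contrary to theorem 2.

## 6 Conclusion

We have determined the graphs on which attractive interactions reinforce each other along $M^*$. For the edges of the model, the only obstruction is a $K_4$ minor. For arbitrary supermodular interactions, it is a cycle of length at least four. Both failures come from one distribution on seven states, in which two attractive directions are almost antiparallel.

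Three questions remain open. Theorem 1 does not decide individual pairs of edges that occur together in $K_4$ minors but never as opposite edges. Equation 5.1 is proved for forests, and when the graph of $c$ contains triangles we have only its infinitesimal form. Finally, the obtuse angles of subsection 3.5 use fields of both signs in the spin variables. We do not know whether $g_{ef}\ge0$ holds on every graph when all these fields have the same sign.
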